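# A Short Proof of the Sum Theorem for $C_0$-Maximally Monotone Operators

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Yao and of Verona and Verona: if $T$ and $S$ are maximally monotone operators on a real Banach space, the domain of $T$ meets the interior of the domain of $S$, and $T+N_{\overline{D_S}}$ is of type (FPV), for instance $C_0$-maximal, then $T+S$ is maximally monotone. Apart from basic convex and functional analysis, the proof uses only Rockafellar's 1969 theorem on the interior of the domain.

*Keywords:* $C_0$-maximally monotone operator, maximally monotone operator, normal cone, operator of type (FPV), sum theorem.

*2010 Mathematics Subject Classification:* Primary 47H05; secondary 49N15, 52A41.

## 1. Introduction

Let $X$ be a real Banach space, $X^*$ its dual and $\langle\cdot,\cdot\rangle$ the pairing between them. We write $G(T)$ for the graph and $D_T$ for the domain of an operator $T:X\rightrightarrows X^*$. A pair $(x,x^*)$ is *monotonically related to* $T$ if $\langle y^*-x^*,y-x\rangle\ge0$ for all $(y,y^*)\in G(T)$. The operator is *monotone* if every pair in its graph has this property, and *maximally monotone* if, in addition, no other pair has it. Rockafellar [6] showed that, when $X$ is reflexive, the sum of two maximally monotone operators $T$ and $S$ is maximally monotone as soon as

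$$(*)\qquad D_T\cap\operatorname{int}(D_S)\neq\emptyset .$$

Recent preprints of Yang [11] and Boţ [3] give counterexamples in nonreflexive spaces, so an additional hypothesis is needed there.

The *normal cone* of a closed convex set $C$ is given by $N_C(x)=\{x^*:\langle x^*,y-x\rangle\le0\text{ for all }y\in C\}$ for $x\in C$, and is empty for $x\notin C$. A maximally monotone operator $T$ is *$C_0$-maximal* if $T+N_C$ is maximally monotone whenever $D_T\cap\operatorname{int}C\ne\emptyset$. Such operators are of type (FPV), a notion recalled in Section 2. The purpose of this note is to give a simpler proof of the following result.

**Main Result 1.1.** *Suppose that the maximally monotone operators $T,S:X\rightrightarrows X^*$ satisfy $(*)$.*

(a) *If $T+N_{\overline{D_S}}$ is of type (FPV), in particular if it is $C_0$-maximal, then $T+S$ is maximally monotone.*

(b) *If $T$ is $C_0$-maximal, then $T+S$ is maximally monotone and $C_0$-maximal.*

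**Remark 1.2.** (1) Part (a) is due to Yao [12, Theorem 3.2]. Verona and Verona [8, Theorem 4.1] gave a shorter proof under the $C_0$-maximality hypothesis, together with (b). These are the two earlier proofs known to us.

(2) Both proofs rely on the Fitzpatrick function and on Voisei's maximality criterion [10]. Yao also uses several results of Borwein and Yao [2]. Verona and Verona first prove a sum theorem for operators $S$ with bounded range, and deduce from it that $C_0$-maximal operators are regular in their sense. Both proofs then make delicate estimates at points of $D_T\setminus D_S$ which approach a given segment.

(3) The proof below needs none of these tools. The estimates are replaced by a short argument, valid at every point of one fixed open cone, in which the small parameter cancels (Step 1 of Proposition 3.4). The separation of two convex sets in $X\times\mathbb R$ then finishes the proof. We include proofs of all the properties of (FPV) and $C_0$-maximal operators that we use.

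## 2. Notations, definitions, and known facts

The open and closed balls with center $x$ and radius $r$ are denoted by $B(x,r)$ and $B[x,r]$. Recall that if $U$ is open and convex, $u\in U$ and $z\in\overline U$, then $(1-t)z+tu\in U$ for $0<t\le1$, and $\operatorname{int}\overline U=U$.

**Definition 2.1.** (a) $C_0(T)$ is the collection of closed convex sets whose interior meets $D_T$.

(b) A maximally monotone operator $T$ is of *type (FPV)* if the following holds for every open convex set $V$ meeting $D_T$: if $v\in V$, $v^*\in X^*$ and $\langle y^*-v^*,y-v\rangle\ge0$ for all $(y,y^*)\in G(T)$ with $y\in V$, then $v^*\in T(v)$.

We shall mostly use the definitions in the following form.

**Lemma 2.2.** *Let $T$ be maximally monotone and $(v,v^*)\in X\times X^*$. Then there is $(y,y^*)\in G(T)$ with*
$$\langle y^*-v^*,y-v\rangle\le0 .$$
*If $T$ is of type (FPV) and $V$ is an open convex set which contains $v$ and meets $D_T$, then $y$ can be chosen in $V$.*

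**Proof.** If $v^*\in T(v)$, take $(y,y^*)=(v,v^*)$. Otherwise the definitions provide a pair for which the inequality is strict. □

Besides the Hahn–Banach and Banach–Alaoglu theorems, we quote only two classical results. The first is [5, Theorem 1]. The second is the sum rule for subdifferentials [4, Theorem 3], applied to indicator functions.

**Theorem 2.3.** *Let $S$ be maximally monotone with $U=\operatorname{int}(D_S)\ne\emptyset$. Then $U$ is convex, $\overline U=\overline{D_S}$, and $S$ is bounded on a neighborhood of each point of $U$.*

**Theorem 2.4.** *If $C$ and $K$ are closed convex sets and $C\cap\operatorname{int}K\neq\emptyset$, then $N_C+N_K=N_{C\cap K}$.*

## 3. Preliminary results

The first three statements are known in substance. Lemma 3.1 is a local form of [7, Theorem 44.2] and [2, Lemma 2.12], and the idea of its proof comes from there. For the next two, see [7, Theorems 44.1 and 44.2] and [9, Lemma 2.9 and Theorem 2.11].

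**Lemma 3.1.** *Let $T$ be of type (FPV), let $V$ be an open convex set meeting $D_T$, and let $v\in V$. If there is $m\in\mathbb R$ such that $\langle y^*,y-v\rangle\ge-m$ for all $(y,y^*)\in G(T)$ with $y\in V$, then $v\in\overline{D_T}$.*

**Proof.** Take $a\in D_T\cap V$ and $f\in X^*$ with $\|f\|\le1$ and $\langle f,v-a\rangle=\|v-a\|$. For large $n$ the open convex set $V_n=[a,v]+B(0,1/n)$ lies in $V$. Since $\|v-y\|=\langle f,v-y\rangle$ on $[a,v]$, we have $\|v-y\|\le\langle f,v-y\rangle+2/n$ on $V_n$. Lemma 2.2, applied to $V_n$ and $(v,nf)$, gives $(y_n,y_n^*)\in G(T)$ with $y_n\in V_n$ and
$$n\langle f,v-y_n\rangle\le\langle y_n^*,v-y_n\rangle\le m .$$
Hence $\|v-y_n\|\le(m+2)/n\to0$. □

**Corollary 3.2.** *Let $T$ be of type (FPV).*

(a) *$\overline{D_T}$ is convex.*

(b) *If $U$ is an open convex set meeting $D_T$, and $W$ is an open set meeting $D_T\cap\overline U$, then $D_T\cap U\cap W\neq\emptyset$.*

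**Proof.** (a) Let $(a,a^*),(b,b^*)\in G(T)$ and $v=(1-t)a+tb$ with $0\le t\le1$. By monotonicity,
$$\langle y^*,y-v\rangle\ge(1-t)\langle a^*,y-a\rangle+t\langle b^*,y-b\rangle\quad\text{for }(y,y^*)\in G(T).$$
Lemma 3.1, with $V$ an open ball containing $a$ and $b$, gives $v\in\overline{D_T}$. This implies (a).

(b) Take $a\in D_T\cap U$ and $z\in D_T\cap\overline U\cap W$. For small $t>0$ the point $(1-t)z+ta$ lies both in $\overline{D_T}$ and in the open set $U\cap W$. □

**Lemma 3.3.** *If $T$ is $C_0$-maximal, then $T$ is of type (FPV), and $T+N_C$ is $C_0$-maximal for every $C\in C_0(T)$.*

**Proof.** Let $V$, $v$, $v^*$ be as in Definition 2.1(b). Choose $a\in D_T\cap V$ and $\varepsilon>0$ such that $K=[a,v]+B[0,\varepsilon]\subseteq V$. Then $K\in C_0(T)$, and $(v,v^*)$ is monotonically related to $T+N_K$ because $v\in K$. Thus $v^*\in T(v)+N_K(v)=T(v)$, and $T$ is of type (FPV).

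Now let $C\in C_0(T)$ and $K\in C_0(T+N_C)$. Corollary 3.2(b), with $U=\operatorname{int}C$ and $W=\operatorname{int}K$, shows that $C\cap K\in C_0(T)$. By Theorem 2.4, $T+N_C+N_K=T+N_{C\cap K}$, and this operator is maximally monotone. □

The next proposition is the heart of the proof.

**Proposition 3.4.** *Let $T$ be of type (FPV) and $S$ maximally monotone. Suppose that $(*)$ holds and $D_T\subseteq\overline{D_S}$. If $(x,x^*)$ is monotonically related to $T+S$, then $x\in\overline{D_T}$.*

**Proof.** Passing to $T(\cdot+x)-x^*$ and $S(\cdot+x)$, we may suppose that $(x,x^*)=(0,0)$, that is,
$$\langle y^*+s^*,y\rangle\ge0\quad\text{whenever }y^*\in T(y),\ s^*\in S(y).\tag{1}$$
Put $U=\operatorname{int}(D_S)$. Fix $(a,a^*)\in G(T)$ with $a\in U$, and an open ball $B\subseteq U$ centered at $a$ on which $S$ is bounded in norm by some $M$. Monotonicity of $S$ between the points $y$ and $y+\mu h$ gives
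$$\langle s^*,h\rangle\le M\|h\|\quad\text{if }s^*\in S(y)\text{ and }y+\mu h\in B\text{ for some }\mu>0.\tag{2}$$
The truncated cone
$$V=\bigcup_{0<\lambda<1}\lambda B=\{y:\ y+\mu y\in B\text{ for some }\mu>0\}$$
is open, bounded and convex, and it contains $ta$ for $0<t\le1$.

*Step 1: $D_T\cap V\subseteq D_S$.* Let $z\in D_T\cap V$ and $z^*\in T(z)$. Fix $\theta\in(0,1)$ with $\theta a\in U$. Since $z\in\overline U$, the open convex set $U\cap B(z,1/n)$ meets $D_T$ by Corollary 3.2(b), and it contains $v_n=(1-t_n)z+t_n\theta a$ for some $t_n\in(0,1)$. Lemma 2.2, applied to $(v_n,z^*)$, gives $(y_n,y_n^*)\in G(T)$ with $y_n\in U\cap B(z,1/n)$ and
$$0\ge\langle y_n^*-z^*,y_n-v_n\rangle=(1-t_n)\langle y_n^*-z^*,y_n-z\rangle+t_n\langle y_n^*-z^*,y_n-\theta a\rangle .$$
The first term on the right is nonnegative, so $\langle y_n^*-z^*,y_n-\theta a\rangle\le0$. Therefore
$$(1-\theta)\langle y_n^*,y_n\rangle=\langle y_n^*,y_n-\theta a\rangle-\theta\langle y_n^*,y_n-a\rangle\le\langle z^*,y_n-\theta a\rangle-\theta\langle a^*,y_n-a\rangle .$$
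As $y_n\to z$, the sequence $\langle y_n^*,y_n\rangle$ is bounded above. Choose $s_n^*\in S(y_n)$. By (1), the sequence $\langle s_n^*,y_n\rangle$ is bounded below.

Since $z\in V$, there are $\mu,\delta>0$ such that $y_n+\mu(y_n+e)\in B$ for all large $n$ and all $e\in B[0,\delta]$. Using (2) with $h=y_n+e$ and taking the supremum over $e$, we get
$$\langle s_n^*,y_n\rangle+\delta\|s_n^*\|\le M(\|y_n\|+\delta).$$
Thus $(s_n^*)$ is bounded and has a weak* cluster point $s^*$. Because $(s_n^*)$ is bounded and $y_n\to z$ in norm, $(z,s^*)$ is monotonically related to $S$. Hence $z\in D_S$.

*Step 2: $0\in\overline{D_T}$.* Let $(y,y^*)\in G(T)$ with $y\in V$. By Step 1, $S(y)\ne\emptyset$, so (1) and (2), with $h=y$, give $\langle y^*,y\rangle\ge-M\|y\|$. Hence, for $0<t<1$,
$$\langle y^*,y-ta\rangle=(1-t)\langle y^*,y\rangle+t\langle y^*,y-a\rangle\ge-(1-t)M\|y\|+t\langle a^*,y-a\rangle .$$
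The right side is bounded below on $V$, so $ta\in\overline{D_T}$ by Lemma 3.1. Now let $t\to0$. □

**Remark 3.5.** The cone and the estimates of type (2) come from Verona and Verona [8, Lemmas 3.9 and 3.13]; see also [12, Fact 2.12]. The idea of applying (FPV) at a convex combination close to a point of $D_T\cap\overline{D_S}$ is Yao's [12, Proposition 3.1], and the weak* limit argument appears in [12, Fact 2.16]. The simplification lies in moving from $z$ toward the fixed point $\theta a$ while keeping the functional $z^*$. The size of $t_n$ is then irrelevant, and $z$ need not be close to the axis of the cone.

## 4. Main result

**Theorem 4.1.** *Let $T$ and $S$ be maximally monotone and satisfy $(*)$.*

(a) *If $T+N_{\overline{D_S}}$ is of type (FPV), in particular if it is $C_0$-maximal, then $T+S$ is maximally monotone.*

(b) *If $T$ is $C_0$-maximal, then $T+S$ is maximally monotone and $C_0$-maximal.*

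**Proof.** Put $U=\operatorname{int}(D_S)$ and fix $a\in D_T\cap U$.

(a) By Lemma 3.3 it suffices to treat the (FPV) hypothesis. The operator $S+N_{\overline{D_S}}$ is a monotone extension of $S$, so it equals $S$. Replacing $T$ by $T+N_{\overline{D_S}}$ therefore does not change the sum, and we may suppose that $T$ is of type (FPV) and $D_T\subseteq\overline U$.

Let $(x,x^*)$ be monotonically related to $T+S$. After a translation, $(x,x^*)=(0,0)$. Thus (1) holds, $0\in\overline{D_T}$ by Proposition 3.4, and we must show that $0\in T(0)+S(0)$. Consider the following convex subsets of $X\times\mathbb R$:
$$P=\operatorname{conv}\{(y,-\langle y^*,y\rangle):(y,y^*)\in G(T)\},$$
$$Q=\operatorname{conv}\{(s,r):(s,s^*)\in G(S),\ r\ge\langle s^*,s\rangle\}.$$
Since $S$ is bounded near $a$, we have $(a,r)\in\operatorname{int}Q$ for all large $r$.

*Step 1: $P\cap\operatorname{int}Q=\emptyset$.* Suppose that $(w,r)\in P\cap\operatorname{int}Q$. Then $w\in\overline{D_T}$ by Corollary 3.2(a), and $w\in\operatorname{int}\overline U=U$. Also, $(w,r-c)\in Q$ for some $c>0$. So there are finite convex combinations, with $(u_i,u_i^*)\in G(T)$ and $(z_j,z_j^*)\in G(S)$, such that
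$$w=\sum_i\lambda_iu_i=\sum_j\mu_jz_j,\qquad\sum_i\lambda_i\langle u_i^*,u_i\rangle+\sum_j\mu_j\langle z_j^*,z_j\rangle\le-c .$$
Put $w^*=\sum_i\lambda_iu_i^*+\sum_j\mu_jz_j^*$. For $y^*\in T(y)$ and $s^*\in S(y)$, monotonicity gives
$$\langle y^*+s^*,y-w\rangle\ge\sum_i\lambda_i\langle u_i^*,y-u_i\rangle+\sum_j\mu_j\langle z_j^*,y-z_j\rangle\ge\langle w^*,y\rangle+c .$$
Fix $t\in(0,1)$. Adding $t$ times this inequality to $1-t$ times (1), we obtain
$$\langle y^*+s^*,y-tw\rangle\ge t(\langle w^*,y\rangle+c).\tag{3}$$

Since $0\in\overline{D_T}\subseteq\overline U$, the point $tw$ lies in $\overline{D_T}\cap U$. Lemma 2.2, applied to $(tw,0)$ and the balls $B(tw,1/n)$, gives $(y_n,y_n^*)\in G(T)$ with $y_n\to tw$ and $\langle y_n^*,y_n-tw\rangle\le0$. For large $n$ we can choose $s_n^*\in S(y_n)$, and these functionals are bounded by Theorem 2.3. Inserting them in (3) and letting $n\to\infty$ gives $t\langle w^*,w\rangle+c\le0$. For small $t$ this contradicts $c>0$.

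*Step 2: separation.* By the Hahn–Banach theorem there are $p^*\in X^*$ and $\beta,\gamma\in\mathbb R$ such that the function $(y,r)\mapsto\beta r-\langle p^*,y\rangle$ is $\le\gamma$ on $P$, $\ge\gamma$ on $Q$, and $>\gamma$ on $\operatorname{int}Q$. Comparing a point $(a,r_0)\in P$ with a point $(a,r)\in\operatorname{int}Q$, $r>r_0$, shows that $\beta>0$. We may thus take $\beta=1$, and then
$$\langle y^*+p^*,y\rangle\ge-\gamma\ \text{ on }G(T),\qquad\langle s^*-p^*,s\rangle\ge\gamma\ \text{ on }G(S).$$
By Lemma 2.2, the first inequality forces $\gamma\ge0$ and the second forces $\gamma\le0$. So $\gamma=0$, and the maximality of $T$ and $S$ gives $-p^*\in T(0)$ and $p^*\in S(0)$. This proves (a).

(b) Since $\overline{D_S}\in C_0(T)$, Lemma 3.3 and (a) show that $T+S$ is maximally monotone. Let $C\in C_0(T+S)$. Corollary 3.2(b), with $W=\operatorname{int}C$, gives $D_T\cap U\cap\operatorname{int}C\ne\emptyset$. Hence $T+N_C$ is $C_0$-maximal by Lemma 3.3, and its domain meets $U$. By what we have just shown, $(T+N_C)+S=(T+S)+N_C$ is maximally monotone. □

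**Remark 4.2.** The passage to the limit in (3) follows [2, Proposition 3.1] and [8, Lemma 3.2]. The use of convex duality to split $x^*$ between $T(x)$ and $S(x)$ underlies Voisei's criterion [10]; see also [1] and [7, Theorem 24.1]. The sets $P$ and $Q$ carry out that idea directly, at the single pair $(x,x^*)$.
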